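# Characterizing the Combinatorial Prediction Markets That Run on Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennock and Xia [14] showed that a market based on the *logarithmic market scoring rule (LMSR)* can be run on a decomposable Bayesian network when its securities are *structure preserving*. We ask which markets can be run on a small Bayesian network at all, when the designer may choose the variables, the graph and the opening distribution. We first characterize, for every graph and opening distribution, the sets of securities whose trading never leaves the network. We then prove that any market with $m$ securities that runs on a network with $s$ table entries can be re-encoded, with structure-preserving securities, on a decomposable network with at most $2m^2s^{1+\log_2 m}$ entries. Consequently, a market has an encoding of quasi-polynomial size if and only if its set of payoff vectors has a DNNF circuit of quasi-polynomial size. We also prove unconditional exponential lower bounds, valid for every encoding, for betting on rankings and for a market that can be priced in polynomial time.

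## 1 Introduction

A prediction market elicits probabilities by selling securities that pay \$1 if a stated event occurs. In a combinatorial market the events concern a large object, such as the finishing order of a race. The LMSR market maker [7] prices all securities from a single distribution over outcomes, and reweights this distribution after each trade. With twenty runners there are already more than $10^{18}$ outcomes, and computing the prices is #P-hard in general [2].

One remedy is to store the distribution as a Bayesian network. Chen, Goel and Pennock [3] did so for tournaments. Pennock and Xia [14] characterized the securities that preserve a decomposable network. They also proved that no other network is preserved by all bets on single variables. Sun et al. [15] implemented this approach with junction trees and extended it to the traders' assets. Other exact methods use data structures for intervals and geometric ranges [8].

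However, these results leave the reach of Bayesian networks open in two respects. First, a structure-preserving security must preserve *every* distribution compatible with the graph, while a market visits only those that its own securities can produce. Pennock and Xia asked for sets of securities that exploit this difference. Second, the variables are taken as given, although traders care only about the securities. A designer could describe a ranking by pairwise comparisons or by the steps of a shuffle, and could add any number of auxiliary variables. We know of no previous work that asks what this freedom can achieve.

**Our contribution.** We first connect trading to the factorization of multilinear polynomials. This gives a complete description of the markets that stay inside a given network: each row of each table must divide the securities into two independent groups (Theorem 1).

With the variables fixed, non-decomposable networks can be exponentially smaller than decomposable ones (Example 1). Our main result, Theorem 2, shows that the advantage is at most quasi-polynomial once the market may be re-encoded. In this sense the construction of Pennock and Xia is universal. The re-encoding keeps the securities, their possible joint payoffs and the attainable price vectors. It may change how far a given trade moves the prices.

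We then show that betting on the positions of $r$ candidates needs a network of size $2^r$, up to polynomial factors, under the best possible encoding. A market on rooted trees also needs exponential size, although its prices are given by determinants (Theorem 3). Finally, any market that does run on a network can be priced exactly, after a one-time preparation, in time polynomial in the size of the network, whatever its treewidth (Theorem 4).

## 2 Preliminaries

### 2.1 LMSR-based Markets and Their Encodings

Let $X=(X_1,\dots,X_n)$ be variables with finite domains, and let $\Omega$ be the set of their valuations. A *security* is a function $\Omega\to\{0,1\}$. A *market* consists of securities $F=(F_1,\dots,F_m)$ and an *opening distribution* $\mu$ on $\Omega$. As in [3], some valuations may have probability zero. We write $Y=F(X)$ for the payoff vector, and $[m]=\{1,\dots,m\}$.

Let $b$ be the liquidity parameter. Suppose that $q_i\in\mathbb R$ shares of $F_i$ have been sold. Put $t_i=e^{q_i/b}$ and $t^y=\prod_i t_i^{y_i}$, and define

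$$\Phi(t)=\sum_x\mu(x)\,t^{F(x)},\qquad \mu_t(x)=\frac{\mu(x)\,t^{F(x)}}{\Phi(t)}.$$

The LMSR cost function is $b\ln\Phi(t)$, and the price of $F_i$ is $\mu_t(F_i=1)$. Trading can reach every $t\in(0,\infty)^m$. Since $\Phi(t)\ge\mu(Y=y)\,t^y$, the market maker loses at most $b\ln(1/\mu(Y=y))$ when the payoff vector is $y$.

**Definition 1** *The* payoff set *of a market is $P=\{F(x):\mu(x)>0\}\subseteq\{0,1\}^m$. Any market with payoff set $P$, over any variables, is an* encoding *of $P$.*

The payoff set records all logical relations among the securities. Every encoding of $P$ can quote exactly the price vectors in the relative interior of the convex hull of $P$. This is the standard description of the mean parameters of a finite exponential family [17, Theorem 3.3]. In particular, one encoding can be moved to the opening prices of another before trading begins.

### 2.2 Bayesian Networks

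Let $G$ be a directed acyclic graph (DAG) on the variables, numbered in topological order. A distribution is *$G$-compatible* if each $X_k$ is independent of $X_{<k}=(X_1,\dots,X_{k-1})$ given its parents $\mathbf{Pa}(X_k)$. The *size* of $G$ is the total number of entries in its conditional probability tables (CPTs).

$G$ is *decomposable* if the parents of each variable are pairwise adjacent. A security is *structure preserving* for $G$ if trading it takes every $G$-compatible distribution to a $G$-compatible distribution. We use the following result.

**Lemma 1 (Corollary 3 of [14])** *If $G$ is decomposable, every security that depends only on the variables of a clique of $G$ is structure preserving for $G$.*

We study a weaker requirement, placed on the market as a whole.

**Definition 2** *A market* runs on *$G$ if $\mu_t$ is $G$-compatible for every $t\in(0,\infty)^m$.*

Nothing is gained by letting the graph change with the trades.

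**Proposition 1** *If every $\mu_t$ is compatible with some DAG of size at most $s$ on the market's variables, then the market runs on one such DAG.*

**Proof:** Compatibility of $\mu_t$ with a given DAG is the vanishing of finitely many polynomials in $t$, namely the $2\times2$ minors that express its independences. Suppose that each of the finitely many DAGs has a nonzero such polynomial. Their product is then a nonzero polynomial that vanishes on $(0,\infty)^m$, which is impossible. □

**Example 1** Take a binary variable $X_0$ and binary variables $X_u$ on an $r\times r$ grid, with $r\ge2$ and $\mu$ uniform. List the following securities:

- all bets on single variables;
- $(X_0=0)\wedge(X_u=X_v)$, for horizontal neighbors $u,v$;
- $(X_0=1)\wedge(X_u=X_v)$, for vertical neighbors $u,v$.

After any trades, the rows of the grid are independent Markov chains given $X_0=0$, and so are the columns given $X_0=1$. Hence the market runs on the DAG in which the parents of $X_u$ are $X_0$ and the left and upper neighbors of $X_u$. Its size is at most $16r^2+2$.

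Now suppose that the market runs on a decomposable DAG over the same variables. Buying the security for $u,v$ makes $X_u$ and $X_v$ dependent given all other variables, so they are adjacent. The skeleton is therefore a chordal graph that contains the grid, whose treewidth is $r$. It has a clique of $r+1$ variables, so the size is at least $2^{r+1}$.

### 2.3 Circuits

A *circuit* builds a set of $0$-$1$ vectors. An input gate is the set $\{0\}$ or $\{1\}$ on one coordinate. A product gate takes the Cartesian product of two sets on disjoint coordinates. A union gate takes the union of two sets on the same coordinates. The coordinates of a gate form its *scope*. A *formula* is a circuit in which each gate is used at most once. Up to polynomial changes in size, these circuits are the *decomposable negation normal forms (DNNFs)* of Darwiche [4].

## 3 A Connection between Trading and Factorization

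In this section we characterize the markets that run on a given DAG. Because securities pay $0$ or $1$, the weight of any event after trading is a multilinear polynomial in $t$. We will use the elementary fact that the factors of such a polynomial share no variables. For $U\subseteq[m]$, let $\bar U=[m]\setminus U$.

**Lemma 2** *Let $H$ and $A$ be finite random variables, and let $Y$ be a random vector in $\{0,1\}^m$. The following are equivalent.*

1. *For every $t\in(0,\infty)^m$, $H$ and $A$ are independent after the distribution is reweighted by $t^Y$.*
2. *For some $U\subseteq[m]$, the pair $(A,Y_U)$ is independent of $(H,Y_{\bar U})$.*

**Proof:** For values $h$ and $a$ of positive probability, let
$$M_{h,a}(t)=\sum_y\Pr(H=h,A=a,Y=y)\,t^y .$$
Condition 1 says that the matrix $M(t)$ has rank one for every positive $t$. Under condition 2, $M_{h,a}$ is a polynomial depending only on $h$ times one depending only on $a$, so condition 1 follows.

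Conversely, assume condition 1. Taking $t=(1,\dots,1)$ shows that no $M_{h,a}$ is zero. The $2\times2$ minors of $M$ vanish on an open set, so they vanish identically. Fix $h_0$, and divide the polynomials $M_{h_0,a}$ by their greatest common divisor to obtain polynomials $L_a$. Then $M_{h,a}=K_hL_a$ for rational functions $K_h$. In lowest terms, the denominator of $K_h$ divides every $L_a$. Hence $K_h$ is a polynomial.

Let $U$ be the set of $i$ such that $t_i$ occurs in some $L_a$. Each product $K_hL_a$ has degree at most one in $t_i$, so no $K_h$ involves a $t_i$ with $i\in U$. Comparing coefficients gives real functions $\kappa,\lambda$ with
$$\Pr(H=h,A=a,Y=y)=\kappa(h,y_{\bar U})\,\lambda(a,y_U).$$
A probability distribution of this form is the product of its two marginals. □

Geiger and Heckerman [6] proved a related statement about hard evidence. In a strictly positive distribution on binary variables, two variables that are independent given every subset of the others lie in two independent blocks. For our purposes zeros must be allowed, because securities are logically related.

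A *row* of $G$ is a pair $(k,c)$, where $c$ is a valuation of $\mathbf{Pa}(X_k)$ with positive probability under $\mu$.

**Theorem 1** *A market runs on a DAG $G$ if and only if for every row $(k,c)$ there is a set $U=U_{k,c}\subseteq[m]$ such that, under $\mu$ conditioned on $\mathbf{Pa}(X_k)=c$,*
$$(X_k,\,Y_U)\ \text{ is independent of }\ (X_{<k},\,Y_{\bar U}).$$

**Proof:** All the distributions $\mu_t$ have the same support. Thus $\mu_t$ is $G$-compatible exactly when, for every row $(k,c)$, it makes $X_k$ and $X_{<k}$ independent given $\mathbf{Pa}(X_k)=c$. Conditioning commutes with reweighting. Apply Lemma 2 to each row, with $H=X_{<k}$ and $A=X_k$. □

Theorem 1 describes all the sets of securities that Pennock and Xia asked about, by a condition on the opening distribution alone. In statistical terms, it describes the exponential families with binary sufficient statistics that are *contained* in a DAG model. Work on balanced staged trees [1, 5] treats the related case in which the whole model is an exponential family.

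## 4 Characterizing the Markets with Small Networks

The following is our main theorem.

**Theorem 2** *Suppose that a market with $m$ securities and payoff set $P$ runs on a DAG of size $s\ge2$. Then there are an encoding of $P$ and a decomposable DAG $G'$ on its variables such that:*

1. *every security is structure preserving for $G'$;*
2. *$G'$ has size at most $2m^2s^{1+\log_2m}$;*
3. *the opening distribution is uniform, and the worst-case loss is at most $(2m-1)\,b\ln s$.*

*Moreover, $P$ is computed by a formula with $O(m^2s^{1+\log_2m})$ gates.*

To prove it, we reveal the variables one at a time and follow the set of payoff vectors that remain possible.

**Definition 3** *A* system *on a finite set $W$ consists of a* top *$T\subseteq\{0,1\}^W$ and a set of* rules *$(j,U,N)$, where $j\in[n]$, $U\subseteq W$ and $N\subseteq\{0,1\}^U$. A* derivation *of $y$ is a chain*
$$T=T_0\supseteq T_1\supseteq\dots\supseteq T_n=\{y\}$$
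*in which, for each $j$, either $T_j=T_{j-1}$, or there are a rule $(j,U,N)$ and sets $D\subseteq\{0,1\}^{W\setminus U}$, $S\subseteq\{0,1\}^U$ with*
$$T_{j-1}=D\times S,\qquad T_j=D\times N .$$

**Corollary 1** *If a market runs on a DAG of size $s$, then its payoff set $P$ is the top of a system on $[m]$ with at most $s$ rules, in which every $y\in P$ has a derivation.*

**Proof:** Take a row $(k,c)$ and a value $a$ of positive probability in that row. Introduce the rule $(k,U,N)$, where $U=U_{k,c}$ and $N$ is the support of $Y_U$ given $\mathbf{Pa}(X_k)=c$ and $X_k=a$.

Let $y=F(x)$ with $\mu(x)>0$. Let $T_k$ be the support of $Y$ given $X_1=x_1,\dots,X_k=x_k$. Apply Theorem 1 to the row of $X_k$ that $x$ uses. Given $X_{<k}=x_{<k}$, the pair $(X_k,Y_U)$ is independent of $Y_{\bar U}$, and its distribution depends only on that row. Hence $T_{k-1}=D\times S$ and $T_k=D\times N$, where $D$ is the conditional support of $Y_{\bar U}$. □

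We will repeatedly halve the set of securities, as in depth reduction for arithmetic circuits [9, 16]. That technique does not apply directly, because a system is not a circuit. The sets $U$ used along a derivation need not be nested or disjoint. Revealing a parity, for example, makes independent securities dependent again. Also, the rule that applies next may depend on everything revealed so far.

We first locate a step at which to cut. Give the coordinates in $W$ nonnegative weights, none exceeding half of the total. Call a set of coordinates *light* if it has at most half of the total weight. Call a set of vectors *split* if it is a product of sets, each on a light set of coordinates.

**Lemma 3** *If the top is not split, then every derivation has a step $q$ that uses a rule $(q,U,N)$ with $W\setminus U$ light and $N$ split.*

**Proof:** The singleton $T_n$ is split. Let $q\ge1$ be the first index for which $T_q$ is split. Then $T_q\neq T_{q-1}$, so $T_{q-1}=D\times S$ and $T_q=D\times N$ for a rule $(q,U,N)$. The sets $D$ and $N$ are projections of $T_q$, so they are split. If $U$ were light, $D\times S$ would be split too. Hence $U$ is not light, and $W\setminus U$ is. □

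Next we need two ways to remove coordinates. Let $A\subseteq\{0,1\}^J$. We write $A|_V$ for its projection onto $J\cap V$. For a nonempty $N\subseteq\{0,1\}^U$, define the *quotient*
$$A/N=\bigl\{v\in\{0,1\}^{J\setminus U}:\ (v,w|_{J\cap U})\in A\ \text{ for all } w\in N\bigr\}.$$
Both operations preserve inclusions. For nonempty sets $A,B$ on disjoint coordinates, the definitions give
$$(A\times B)|_V=A|_V\times B|_V,\qquad (A\times B)/N=(A/N)\times(B/N).\tag{1}$$
The second identity holds however $U$ meets the two factors, because a universal quantifier distributes over a conjunction. Finally, for $D\subseteq\{0,1\}^{W\setminus U}$,
$$(D\times N)/N=D=(D\times N)|_{W\setminus U}.\tag{2}$$

Identity (2) lets us take quotients before the cut and projections after it. The result is again a system, with no additional rules.

**Lemma 4** *Consider a system on $W$, where $|W|\ge2$, with top $T$, at most $s$ rules and at least one derivation. There is a nonempty list of at most $s$* options *with the following properties. An option partitions $W$ into at most four nonempty parts, each of size at most $|W|/2$. It gives each part a system with at most $s$ rules and at least one derivation. Furthermore:*

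*(a) in every option, the product of the tops is contained in $T$;*

*(b) if $y$ has a derivation, then in some option the restriction of $y$ to each part has a derivation in that part's system.*

**Proof:** Give every coordinate weight one. Among four or more disjoint light sets, the two smallest have a light union. Hence any split set is a product over at most three light sets.

If $T$ is split, use a single option given by such a product. On each part $V$, take the top $T|_V$ and the projected rules $(j,U\cap V,N|_V)$. By (1), derivations project to derivations.

Otherwise, create one option for each rule $(q,U,N)$ that Lemma 3 yields for some derivation. Write $N=N|_{U_1}\times\dots\times N|_{U_p}$, where $p\le3$ and each $U_i$ is light. The parts are $U_1,\dots,U_p$ and, if it is nonempty, $V=W\setminus U$. Their systems are as follows.

- On $U_i$, the top is $N|_{U_i}$, and the rules are the projections of the original rules.
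- On $V$, the top is $T/N$. An original rule $(j,U',N')$ becomes $(j,\,U'\cap V,\,N'/N)$ if $j\le q$, and $(j,\,U'\cap V,\,N'|_V)$ if $j>q$.

Property (a) is the inclusion $(T/N)\times N\subseteq T$. If $V$ is empty, it holds because $N=T_q\subseteq T$ in some derivation.

For (b), let $(T_j)$ be a derivation of $y$, and take the option of the rule that Lemma 3 yields for it. Then $T_q=D\times N$.

On $U_i$, use the chain that equals $N|_{U_i}$ for $j\le q$ and $T_j|_{U_i}$ for $j\ge q$. By (1), it is a derivation of $y|_{U_i}$.

On $V$, use the chain that equals $T_j/N$ for $j\le q$ and $T_j|_V$ for $j\ge q$. By (2), the two definitions agree at $q$. The chain decreases from $T/N$ to $\{y|_V\}$. By (1), each of its steps is either stationary or an application of the corresponding new rule.

Since every option comes from some derivation, every new system has a derivation. □

**Proof of Theorem 2:** Let $d=\lfloor\log_2m\rfloor$, and take the complete $4$-ary tree of depth $d$. Each node $v$ has a variable $X'_v$ with domain $[s]$. Its parents in $G'$ are the variables of all proper ancestors of $v$. These are pairwise adjacent, so $G'$ is decomposable. Its size is
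$$\sum_{i=0}^d4^is^{i+1}\le2\cdot4^ds^{d+1}\le2m^2s^{1+\log_2m}.$$

A valuation $x'$ assigns systems to some nodes, starting at the root with the system of Corollary 1. For each system on at least two coordinates, fix a map from $[s]$ onto its options. For each system on one coordinate, fix a map from $[s]$ onto its top, which has one or two elements.

- If $v$ holds a system on at least two coordinates, then $x'_v$ selects an option. The systems of this option pass to distinct children of $v$, in a fixed order.
- If $v$ holds a system on one coordinate $i$, then $x'_v$ selects an element of the top. We define $F'_i(x')$ to be that element.

A system at depth $\ell$ has at most $m/2^\ell$ coordinates, so the process ends by depth $d$. Each $F'_i(x')$ is defined exactly once.

By (a) and induction from the leaves, the vector produced below any node lies in the top of its system. Hence $F'(x')\in P$ for every $x'$. By (b) and induction from the root, every $y\in P$ equals $F'(x')$ for some $x'$. With the uniform opening distribution, $F'$ is therefore an encoding of $P$.

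Let $f_{i,v}$ be the indicator that $v$ holds a system on $\{i\}$ and selects $1$. It depends only on the variables of $v$ and its ancestors, which form a clique. We have $F'_i=\sum_vf_{i,v}$, so buying shares of $F'_i$ has the same effect as buying that many shares of every $f_{i,v}$. By Lemma 1, $F'_i$ is structure preserving.

Every option has at least two parts, so at most $2m-1$ nodes hold systems. Their values determine $F'(x')$. Each $y\in P$ thus has probability at least $s^{-(2m-1)}$, which gives the loss bound.

Finally, replace each selection by a union and each option by a product. This gives a formula for $P$ with $O(1)$ gates per CPT entry of $G'$. □

For formulas, the exponent in Theorem 2 is optimal up to a constant factor. Let $P$ consist of the edge sets of the source-sink paths in a complete layered graph with $r$ layers of $r$ vertices. Using one variable per layer, the market runs on a chain, and both $s$ and $m$ are $\Theta(r^3)$. In a formula for $P$, replace the inputs $\{0\}$ by "true" and the inputs $\{1\}$ by edge variables. The result is a monotone Boolean formula for layered connectivity, of which connectivity on $r$ vertices is a monotone projection. By Karchmer and Wigderson [11], its size is $r^{\Omega(\log r)}=s^{\Omega(\log m)}$.

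For the converse of Theorem 2, we use the familiar reading of sum gates as hidden variables; see for example [18].

**Proposition 2** *If $P$ is computed by a circuit with $g$ gates, then some encoding of $P$ runs on a DAG of size at most $30g$.*

**Proof:** Discard gates that do not lead to the output, and activate the output. An active product gate activates both of its inputs. An active union gate activates one, chosen by its own fair coin. The active gates form a tree whose leaves spell a vector $Y$, and the support of $Y$ is $P$.

Give each gate a variable with at most three values, recording whether it is active and, for an active union, its choice. Whether a gate is active is an OR over the wires that use it. Compute this OR by a chain with one binary variable per wire. Order the gates from the output downward, placing each chain just before its gate. A gate needs at most $6$ entries, and each of the at most $2g$ wires needs at most $12$.

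We check the condition of Theorem 1. In a deterministic row, take $U=\emptyset$. Every other row says that some union gate $v$ is active, and there we let $U$ be the scope of $v$. The activity of $v$ depends only on coins outside the subcircuit rooted at $v$. When $v$ is active, the gates below it can be activated only through $v$, because the inputs of a product have disjoint scopes. Hence the choice at $v$ and $Y_U$ are functions of the coins inside this subcircuit. The earlier variables and $Y_{\bar U}$ are functions of the coins outside it. □

Together, Theorem 2 and Proposition 2 give the characterization. Here *quasi-polynomial* means at most $2^{(\log m)^{O(1)}}$.

**Corollary 2** *For a family of payoff sets, the following are equivalent.*

1. *They have encodings that run on DAGs of quasi-polynomial size.*
2. *They have encodings that run on decomposable DAGs of quasi-polynomial size, with all securities structure preserving.*
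3. *They have DNNF circuits of quasi-polynomial size.*

If the market lists the basic securities studied in Section 5 of [14], we obtain a circuit of polynomial size that reproduces the prices exactly. Attaching mixture weights to the unions of a circuit makes it compute a distribution. Such circuits are known as sum-product networks.

**Proposition 3** *Suppose that a market runs on a DAG of size $s$ and lists every security $[X_k=a]$. Then the opening distribution of $Y$, which determines the cost function, is computed by a weighted circuit with $O(sm)$ gates.*

**Proof:** A *history* is a valuation of an initial segment of the variables with positive probability. Given a history $h$, take the finest partition of the coordinates of $Y$ into mutually independent groups. Call a nonconstant group, together with its distribution, a *block*. The indicators $[X_j=a]$ determine $Y$, so every block contains a nonconstant indicator. The nonconstant indicators of one variable are negatively correlated, so they lie in a single block.

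Let $B$ be a block, and let $X_j$ be the first variable with an indicator in $B$. Given $h$, the variables $X_{<j}$ are functions of the coordinates outside $B$. Hence $B$ is still a block after we extend $h$ to a history $h'$ of length $j-1$. Let $(j,c)$ be the row that $h'$ uses, and let $U=U_{j,c}$. By Theorem 1, the nonconstant indicators of $X_j$ lie in $U$, and $B$ is the block containing them in the distribution of $Y_U$ given $\mathbf{Pa}(X_j)=c$. Thus each row accounts for at most one block.

Conditioning on $X_j$ writes $B$ as a mixture with one term for each positive entry of that row. Each term is a product of at most $m$ constants and blocks, and the first variables of these blocks come after $X_j$. This uses $O(m)$ gates per entry. □

## 5 Markets That Admit No Small Network

Theorem 2 transfers any DNNF lower bound to Bayesian networks, with a logarithmic loss in the exponent. For two natural markets, Lemma 3 avoids this loss.

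In the *ranking market*, $r$ candidates finish in some order, and there is a security for each event "$i$ finishes in position $j$". In the *transmission market*, a rumor spreads from a known source to $r$ other people along a rooted tree, and there is a security for each event "$i$ heard it from $j$".

**Theorem 3** *Let $r\ge2$.*

1. *If an encoding of the ranking market runs on a DAG of size $s$, then $s\ge\binom r{\lfloor r/2\rfloor}$. Some encoding achieves $s=O(r2^r)$.*
2. *If an encoding of the transmission market runs on a DAG of size $s$, then $s\ge(4/3)^r/r$.*

The counting below follows the monotone circuit lower bounds of Jerrum and Snir [10]. Martens and Medabalimi [12] prove a related bound for sum-product networks. What is new is that such counting applies to Bayesian networks with arbitrary variables and opening distributions.

**Proof:** In both markets, every $y\in P$ has exactly $r$ ones. Fix $y$, give each coordinate $i$ the weight $y_i$, and take the system of Corollary 1. Either $P$ is split, or Lemma 3 yields a rule $(q,U,N)$ for which $(P/N)\times N$ is a split subset of $P$ containing $y$. This subset depends only on the rule.

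Hence $P$ is covered by at most $s$ sets $R=R_1\times\dots\times R_p\subseteq P$, each containing a point $y$ that has $r_\ell\le r/2$ ones in the $\ell$th factor, for every $\ell$. It remains to bound $|R|$.

Consider a group of securities of which exactly one always pays. If the paying security of $y$ belongs to factor $\ell$, then so does that of every $y'\in R$. Otherwise, replacing the $\ell$th factor of $y$ by that of $y'$ would give a point of $R$ at which none pays. Apply this to the securities concerning each individual $i$. It partitions the individuals into classes $I_1,\dots,I_p$ of sizes $r_1,\dots,r_p$.

For rankings, the same argument partitions the positions into classes $J_\ell$ of sizes $r_\ell$. Every ranking in $R$ maps $I_\ell$ onto $J_\ell$. Moving a unit from a smaller $r_\ell$ to one at least as large increases $\prod_\ell r_\ell!$, so
$$|R|\le\prod_\ell r_\ell!\le\lfloor r/2\rfloor!\,\lceil r/2\rceil!.$$
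The lower bound follows from $|P|=r!$.

For the upper bound, consider the ways to fill the first $|A|$ positions with a set $A$ of candidates. They form a union, over $i\in A$, of the ways for $A\setminus\{i\}$ times the fixed vector that puts $i$ in position $|A|$. This gives a circuit with $O(r2^r)$ gates, and Proposition 2 applies.

For transmission trees, let $i$ and $j$ be in different classes. The set $R$ cannot contain both a tree in which $i$ heard from $j$ and a tree in which $j$ heard from $i$, since combining their factors would create a cycle. The number of such unordered pairs is $(r^2-\sum_\ell r_\ell^2)/2\ge r^2/4$. There are $r^2$ securities in all. So if $i$ has $d_i$ possible informants within $R$, then $\sum_id_i\le3r^2/4$, and
$$|R|\le\prod_id_i\le(3r/4)^r .$$
By Cayley's formula, $|P|=(r+1)^{r-1}$. Therefore $s\ge(4/3)^r/r$. □

With the uniform opening distribution, $\Phi(t)$ for the transmission market is a constant times an $r\times r$ determinant, by the directed matrix-tree theorem. So a market can have a polynomial-time LMSR and yet run on no small Bayesian network, however it is encoded.

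## 6 Exact Price Updating

A small network can have large treewidth, as in Example 1, so standard inference may take exponential time. Nevertheless, the listed securities can always be priced. We adapt the reverse-order computation of Pennock and Wellman [13], which was used for decomposable graphs in [14].

For each row $(k,c)$, fix one valuation $h$ of $X_{<k}$ that extends $c$ and has positive probability. For each value $a$ of positive probability in that row, fix a *witness* $x^{k,c,a}\in\Omega$ that extends $(h,a)$ and has positive probability. It exists because $\mu$ is $G$-compatible. Store $\mu(x)$ and $F(x)$ for every witness $x$.

If $\mu$ is positive, any extensions will do. Otherwise finding witnesses may be hard, but it is done only once, before the market opens.

**Theorem 4** *Suppose that a market runs on a DAG of size $s$. Given the witnesses and $t$, the CPTs of $\mu_t$, the value $\Phi(t)$, and the price of any one listed security can be computed with $O(s(n+m))$ arithmetic operations.*

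**Proof:** Process $k=n,\dots,1$. The witnesses of a row agree on $X_{<k}$. Hence the factorization of $\mu_t$ gives, with $x=x^{k,c,a}$,
$$\mu_t(X_k=a\mid c)\ \propto\ \frac{\mu(x)\,t^{F(x)}}{\prod_{j>k}\mu_t\bigl(x_j\mid x_{\mathbf{Pa}(X_j)}\bigr)},$$
where the constant of proportionality does not depend on $a$. The entries in the denominator are positive and already known. Normalizing over $a$ yields the row, at a cost of $O(n+m)$ per entry.

Any witness $x$ now gives $\Phi(t)=\mu(x)t^{F(x)}/\mu_t(x)$. If $t'$ is obtained from $t$ by doubling $t_i$, then the price of $F_i$ is $\Phi(t')/\Phi(t)-1$. □

## 7 Future Work

Three questions about Theorem 2 remain open. Its exponent is optimal for formulas, but is a superpolynomial loss necessary for general circuits, or for general decomposable networks? Can the re-encoding always keep the entire cost function, as Proposition 3 does for circuits when the basic securities are listed? Finally, our proof bounds the size of the new network and does not show how to find it efficiently. An algorithm for this step would let a designer specify a market on any convenient network and operate it with existing junction tree software.
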